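# Optimal Rates for Bellman Residual Minimization with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bellman residual minimization in a linear space of dimension $d$, given $N$ calls to a generative model. Maillard et al. (2010) bounded the true residual by its double-sampling estimate plus a term of order $\sqrt{d/N}$, whose constant depends on a Gram eigenvalue and on a concentrability coefficient. They asked whether a fast rate is possible. We spread the same budget over several sampling scales and obtain a new unbiased empirical residual. Our main result is a generalization bound for it, uniform over the whole linear space, with a leading factor arbitrarily close to one and an additive term of order $d\log^2(N/d)/N$. No eigenvalue, concentrability, realizability or completeness condition is needed. An adaptive algorithm, which competes with the best residual up to a constant factor, lowers the additive term to $d\log(N/d)/N$. We prove that these two rates are optimal, logarithms included, for non-adaptive and adaptive sampling respectively, whereas no estimator based on double sampling improves on $\sqrt{d/N}$. A bound for approximate policy iteration follows.

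**Keywords:** Markov decision processes, Bellman residual minimization, generative model, fast rates, minimax lower bounds

## 1. Introduction

A classical way to evaluate a policy $\pi$ in a large Markov decision process (MDP) is to search a linear space $\mathcal F$ for a function whose Bellman residual $\mathcal B(f)=\|f-\mathcal T^\pi f\|_\mu^2$ is small (Baird, 1995). With a generative model, $\mathcal B$ is usually estimated by *double sampling*. One draws states from $\mu$, draws two successors of each, and averages the product of the two temporal differences. We write $\mathcal B^{\rm ds}$ for this estimate and $N$ for the number of calls to the model.

Maillard et al. (2010, Theorem 6) proved that, with high probability, the minimizer $\hat f$ of $\mathcal B^{\rm ds}$ satisfies
$$\mathcal B(\hat f)\le \mathcal B^{\rm ds}(\hat f)+O\big(\kappa^2R_{\max}^2\sqrt{d/N}\big)\qquad\text{when }N\gtrsim\kappa^2d. \tag{1}$$
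The condition number $\kappa$, defined in Section 2, is finite only if the features are linearly independent under $\mu$ and a concentrability coefficient is finite. Their Remark 1 asks whether the additive term can be lowered to $O(\log N/N)$ if the empirical residual is multiplied by a constant.

**Motivation.** Later work has either removed the conditions or improved the rate.

- Duan et al. (2021) analyze double sampling over general bounded classes with no eigenvalue condition. The rate remains $N^{-1/2}$.
- Rates close to $1/N$ are known under Bellman completeness (Chen and Jiang, 2019; Duan et al., 2021), and under Polyak–Łojasiewicz and quadratic growth conditions (Kang and Jang, 2025). Fast rates for least-squares temporal difference learning involve conditioning or coverage parameters (Lazaric et al., 2010; Amortila et al., 2026).
- Minimizing $\mathcal B$ is an instance of conditional stochastic optimization. With equally many successors per state, excess risk $\epsilon$ is reached with about $d/\epsilon^3$ calls (Hu et al., 2020). Multilevel gradient methods need about $\epsilon^{-2}$ calls for convex objectives and $\epsilon^{-1}$ under strong convexity (Hu et al., 2021).

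To our knowledge, no rate faster than $N^{-1/2}$ has been published under boundedness alone, although boundedness suffices for fast rates in regression.

**Contribution.** We show that the slow rate comes from the way double sampling spends its budget. We draw many states with few successors and few states with many successors, and combine them into an unbiased estimate $\widehat{\mathcal B}$. For any $\theta\in(0,1]$, our main result (Theorem 3) gives, simultaneously for all $f\in\mathcal F$,
$$|\widehat{\mathcal B}(f)-\mathcal B(f)|\le\theta\,\mathcal B(f)+O\Big((R_{\max}+\|f\|_\infty)^2\,\frac{d\log^2(N/d)}{\theta N}\Big).$$
We then determine the minimax value of $\mathcal B(\hat f)$ over bounded classes that contain a function with zero residual. For a fixed discount factor, the rates are as follows, up to constants.

| Use of the generative model | Upper bound | Lower bound (Theorem 7) |
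|---|---|---|
| Double sampling | order $N^{-1/2}$ (earlier work) | $\sqrt{d/N}$ |
| Calls fixed in advance | $d\log^2(N/d)/N$ (Theorem 4) | $d\log^2(N/d)/N$ |
| Adaptive calls | $d\log(N/d)/N$ (Theorem 6) | $d\log(N/d)/N$ |

Several ingredients are borrowed. Splitting a budget evenly over geometric scales is Levin's work investment strategy (see Goldreich, 2014). Telescoping over inner sample sizes comes from multilevel nested simulation (Giles and Haji-Ali, 2019). Early stopping of uninformative samples, and lower bounds built from rare biased coins, appear in Jamieson et al. (2016) and Lee and Valiant (2021). What is new is a gated estimate whose fluctuations shrink with the residual, its uniform analysis without a curvature condition, and the resulting sharp rates.

Section 2 fixes notation. Section 3 contains the upper and lower bounds for policy evaluation, and Section 4 treats policy iteration. The longer proofs are in the appendices.

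## 2. Preliminaries

Let $\langle\mathcal X,\mathcal A,r,P,\gamma\rangle$ be an MDP with finitely many actions, rewards bounded in absolute value by $R_{\max}>0$, and $\gamma\in(0,1)$. Put $V_{\max}=R_{\max}/(1-\gamma)$. We write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm, $\|\cdot\|_\infty$ for the supremum norm, and $\|\cdot\|$ for the Euclidean norm. The letters $c,C,C'$ denote positive universal constants that may change between occurrences.

**Value functions.** A policy $\pi$ induces a reward $R^\pi$, a kernel $P^\pi$, and the operator $\mathcal T^\pi f=R^\pi+\gamma P^\pi f$, whose fixed point is $V^\pi$. The optimal value function is $V^*$.

**Approximation space.** Let $\mathcal F=\{f_\alpha=\phi^\top\alpha:\alpha\in\mathbb R^d\}$, with $L_{\max}=\sup_x\|\phi(x)\|<\infty$. After discarding redundant features, $\alpha\mapsto f_\alpha$ is injective. The features may still be degenerate under $\mu$.

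The temporal difference of $f$ is
$$u_f(x,y)=f(x)-\gamma f(y)-R^\pi(x).$$
These functions span a space $\mathcal Z$ of dimension $q\le d+1$. For $u\in\mathcal Z$ let $g_u(x)=\int u(x,y)P^\pi(dy|x)$, so that $\mathcal B(f)=\|g_{u_f}\|_\mu^2$.

We call $\Theta\subset\mathbb R^d$ *$b$-bounded* if it is compact and convex, has nonempty interior, and $\|u_{f_\alpha}\|_\infty\le b$ for all $\alpha\in\Theta$. We then write $\mathcal B^*_\Theta=\min_{\alpha\in\Theta}\mathcal B(f_\alpha)$. For example, $\{\alpha:\|f_\alpha\|_\infty\le V_{\max}\}$ is $2V_{\max}$-bounded for every policy.

The following quantities serve only for comparison with (1). Let $\nu$ be the smallest eigenvalue of $\int\phi\phi^\top d\mu$, and set
$$C^\pi(\mu)=(1-\gamma)\|(I-\gamma P^\pi)^{-1}\|_\mu,\qquad \xi=\frac{\nu(1-\gamma)^2}{C^\pi(\mu)^2},\qquad\kappa=1+\frac{L_{\max}^2}{\xi}.$$

**Sampling.** States can be drawn from $\mu$. One call at $x$ returns $R^\pi(x)$ and an independent successor drawn from $P^\pi(\cdot|x)$. An algorithm is *non-adaptive* if it chooses all its calls, possibly at random, before seeing any successor. We assume $N\ge2^{14}d$ throughout and make no attempt to optimize constants.

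## 3. Multiscale Bellman Residual Minimization for Policy Evaluation

The policy $\pi$ is fixed in this section.

### 3.1 The Multiscale Empirical Residual

A product of two temporal differences is noisy even where the residual is zero. To suppress this noise, we let a state contribute only at the scale where its residual becomes detectable.

Let $L$ be the largest integer with $3\cdot2^{10}L^2d\,4^L\le N$, and put $n=d\,4^L$. Then $1\le L\le\log(N/d)$, and maximality of $L$ gives
$$1/n\le C\log^2(N/d)/N. \tag{2}$$
For each level $l=1,\dots,L$, draw $n4^{-l}$ independent states from $\mu$. At each of them, draw three independent batches of $m_l=2^{10}L4^l$ successors. This uses $3\cdot2^{10}L^2n\le N$ calls and is non-adaptive.

Let $i$ index all the sampled states $X_i$, and let $l(i)$ be the level of $X_i$. For $u\in\mathcal Z$, define $z_i(u)\in\mathbb R^4$ as $2^{l(i)}$ times the averages of $u(X_i,\cdot)$ over, in order,

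1. the first batch,
2. the first quarter of the first batch,
3. the second batch,
4. the third batch.

Each map $z_i$ is linear. With $\chi(s)=\min\{1,(|s|-1)_+\}$, define the gates and their weighted sum by
$$w_i(u)=\begin{cases}\chi(z_{i1}(u))-\chi(z_{i2}(u)/2),&l(i)<L,\\ 1-\chi(z_{i2}(u)/2),&l(i)=L,\end{cases}\qquad H(u)=\sum_iw_i(u)\,z_{i3}(u)\,z_{i4}(u).$$
For any positive $b\ge\|u_f\|_\infty$, the **multiscale empirical residual** of $f$ is
$$\widehat{\mathcal B}_b(f)=\frac{b^2}{n}\,H(u_f/b). \tag{3}$$
The same data serve for every $f$. Like double sampling, this estimate is unbiased.

**Lemma 1** *If $\|u\|_\infty\le1$, then $\mathbb EH(u)=n\|g_u\|_\mu^2$. Hence $\mathbb E\widehat{\mathcal B}_b(f)=\mathcal B(f)$.*

**Proof** For $0\le l\le L$, let $\bar u_l$ be the average of $u(x,\cdot)$ over $m_l$ successors of $x$, and let $\chi_l(x)=\mathbb E\chi(2^l\bar u_l)$. Since $|u|\le1$, we have $\chi_0=0$. Given $X_i=x$, the gate has mean $\chi_l(x)-\chi_{l-1}(x)$ at a level $l<L$, and mean $1-\chi_{L-1}(x)$ at level $L$. These $L$ numbers sum to one. Given $X_i=x$, the product $z_{i3}z_{i4}$ is independent of the gate and has mean $4^lg_u(x)^2$. The claim follows because level $l$ contains $n4^{-l}$ states. ■

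### 3.2 Finite-Sample Analysis

We first control $H$ over functions whose residual lies below a given level. Let
$$T_\lambda=\{u\in\mathcal Z:\ \|u\|_\infty\le1,\ n\|g_u\|_\mu^2\le\lambda\}.$$
Without an eigenvalue condition, this set need not shrink in parameter space as $\lambda$ decreases. The next lemma, proved in Appendix A, relies on a different fact: every $u\in T_\lambda$ opens only about $\lambda$ gates.

**Lemma 2** *For $\lambda\ge d$ and $t>0$, with probability at least $1-2e^{-t}$,*
$$\sup_{u\in T_\lambda}\big|H(u)-n\|g_u\|_\mu^2\big|\le C\big(\sqrt{\lambda(d+t)}+t\big).$$

Applying this at geometrically spaced values of $\lambda$ gives our main result.

**Theorem 3** *There is a universal constant $c_1$ with the following property. For $\delta\in(0,1)$, set*
$$\varepsilon^2=\varepsilon^2(N,\delta)=c_1\,\frac{\big(d+\log(4/\delta)\big)\log^2(N/d)}{N}.$$
*For every $\theta\in(0,1]$, with probability at least $1-\delta$, all $f\in\mathcal F$ and all positive $b\ge\|u_f\|_\infty$ satisfy*
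$$\big|\widehat{\mathcal B}_b(f)-\mathcal B(f)\big|\le\theta\,\mathcal B(f)+\frac{b^2\varepsilon^2}{\theta}. \tag{4}$$
*In particular, taking $\theta=1/2$, any data-dependent $\hat f\in\mathcal F$ satisfies $\mathcal B(\hat f)\le2\widehat{\mathcal B}_b(\hat f)+4b^2\varepsilon^2$ for all positive $b\ge\|u_{\hat f}\|_\infty$.*

**Proof** Let $D=d+\log(4/\delta)$. For each $j\ge0$, apply Lemma 2 with $\lambda_j=4^jD/\theta^2$ and $t_j=j+\log(4/\delta)$. The failure probabilities sum to less than $\delta$.

Given $u$ with $\|u\|_\infty\le1$, let $j$ be the smallest index with $u\in T_{\lambda_j}$. Since $d+t_j\le(j+1)D$,
$$\big|H(u)-n\|g_u\|_\mu^2\big|\le C\big(2^j\sqrt{j+1}+j+1\big)\frac D\theta\le\big(4^{j-1}\mathbf 1\{j\ge1\}+C'\big)\frac D\theta .$$
For $j\ge1$, minimality of $j$ gives $4^{j-1}D/\theta=\theta\lambda_{j-1}<\theta n\|g_u\|_\mu^2$. Now take $u=u_f/b$, multiply by $b^2/n$, and use (2). ■

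**Remark 1** The inequality asked about by Maillard et al. (2010) fails for $\mathcal B^{\rm ds}$ itself, so the statistic has to be changed. Suppose that $V^\pi\in\mathcal F$ and that its temporal difference is not almost surely zero. Then $\mathcal B^{\rm ds}(V^\pi)$ is an average of centered, nondegenerate i.i.d. variables. By the central limit theorem, it is below $-N^{-1/2}$ with probability bounded away from zero for large $N$. The same is then true of $\mathcal B^{\rm ds}(\hat f)$ at the minimizer $\hat f$. On that event, any fixed positive multiple of $\mathcal B^{\rm ds}(\hat f)$ plus $O(\log N/N)$ is negative, while $\mathcal B(\hat f)\ge0$.

### 3.3 Residual of the Minimizer and Approximation of $V^\pi$

We next compare the empirical minimizer with the best function in the class.

**Theorem 4** *Let $\varepsilon=\varepsilon(N,\delta)$. Each of the following statements holds with probability at least $1-\delta$.*

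*(i) If $\Theta$ is $b$-bounded and $\hat f$ minimizes $\widehat{\mathcal B}_b$ over $\{f_\alpha:\alpha\in\Theta\}$, then*
$$\sqrt{\mathcal B(\hat f)}\le\sqrt{\mathcal B_\Theta^*}+4b\varepsilon .$$

*(ii) Let $\theta\in(0,1)$ and $b(f)=R_{\max}+2\|f\|_\infty$. The criterion $\widehat{\mathcal B}_{b(f)}(f)+2b(f)^2\varepsilon^2/\theta$ has a minimizer $\hat f$ over the whole of $\mathcal F$, and*
$$(1-\theta)\,\mathcal B(\hat f)\le\inf_{f\in\mathcal F}\Big\{(1+\theta)\,\mathcal B(f)+\frac{3b(f)^2\varepsilon^2}{\theta}\Big\}.$$

**Proof** (i) For $\theta\le1/2$, applying (4) to $\hat f$ and to a minimizer of $\mathcal B$ gives
$$\mathcal B(\hat f)\le(1+4\theta)\mathcal B^*_\Theta+4b^2\varepsilon^2/\theta.$$
Choose the deterministic value $\theta=\min\{1/2,\,b\varepsilon/\sqrt{\mathcal B^*_\Theta}\}$. The right side is then at most $\mathcal B^*_\Theta+8b\varepsilon\sqrt{\mathcal B^*_\Theta}+8b^2\varepsilon^2$, which gives the claim.

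(ii) By (4), the criterion lies between $(1-\theta)\mathcal B(f)+b(f)^2\varepsilon^2/\theta$ and the expression in braces. It is continuous, and the lower bound makes it coercive, so a minimizer exists. Comparing the two bounds proves the inequality. ■

Since $V^\pi-f=(I-\gamma P^\pi)^{-1}(\mathcal T^\pi f-f)$, these bounds transfer to the value function. For instance, if $V^\pi\in\mathcal F$ and $\Theta=\{\alpha:\|f_\alpha\|_\infty\le V_{\max}\}$, then
$$\|V^\pi-\hat f\|_\mu\le\frac{8\,C^\pi(\mu)\,V_{\max}}{1-\gamma}\,\varepsilon .$$
This is of order $N^{-1/2}\log N$ and does not involve $\nu$. Theorem 7 of Maillard et al. (2010) gives order $\kappa N^{-1/4}$ for the same quantity.

**Remark 2** Part (ii) also covers their setting without a bound on $\|f\|_\infty$. Suppose $\xi>0$ and let $f_{\tilde\alpha}$ minimize $\mathcal B$ over $\mathcal F$. Then $(I-\gamma P^\pi)f_{\tilde\alpha}$ is an orthogonal projection of $R^\pi$ in $L_2(\mu)$. Their Lemma 2 states that $\xi\|\alpha\|^2\le\|(I-\gamma P^\pi)f_\alpha\|_\mu^2$, so $\|\tilde\alpha\|^2\le R_{\max}^2/\xi$. The additive term in (ii) is therefore at most $C\kappa R_{\max}^2\varepsilon^2/\theta$. Compared with (1), $\kappa^2$ becomes $\kappa$ and the requirement $N\gtrsim\kappa^2d$ disappears. The algorithm does not need to know $\kappa$.

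### 3.4 Adaptive Sampling

One logarithm in Theorem 3 counts the levels. The other is the factor $L$ in the batch sizes, which prevents gates from opening by chance. An adaptive algorithm can avoid most of this second cost by abandoning a state early when the level does not match its residual.

Let $\Theta$ be $b$-bounded, and abbreviate $u_\alpha=u_{f_\alpha}/b$, $g_\alpha=g_{u_\alpha}$ and $B(\alpha)=\|g_\alpha\|_\mu^2$. In this subsection and in Appendix B, $L$ is the largest integer with $160Ld\,4^L\le N$. We set $n=d\,4^L$ and $J=\lceil\log_2(2L)\rceil$.

A *$j$-batch* at state $X$ and level $l$ consists of $2^{j+2}4^l$ fresh successors of $X$. Its *score* $z(\alpha)$ is $2^l$ times the average of $u_\alpha(X,\cdot)$ over the batch. The score is an affine function of $\alpha$.

> **Input:** a $b$-bounded set $\Theta$, the distribution $\mu$, the budget $N$.
>
> **For** $t=0,\dots,n-1$:
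>
> 1. Draw $\alpha_t$ from the density $p_t\propto\exp(-\sum_{s<t}\ell_s)$ on $\Theta$. Draw $X\sim\mu$.
> 2. Choose level $l\in\{1,\dots,L\}$ with probability $4^{-l}$. With the remaining probability, set $\ell_t=0$ and end the round.
> 3. For $j=1,\dots,J$, draw a $j$-batch. If $|z(\alpha_t)|\notin[3,9]$, set $\ell_t=0$ and end the round.
> 4. If all $J$ tests are passed, draw one more $J$-batch and set $\ell_t(\alpha)=(|z(\alpha)|-2)_+$.
>
> **Return** $f_{\bar\alpha}$, where $\bar\alpha$ is the average of $\alpha_{n/2},\dots,\alpha_{n-1}$.

Figure 1: Adaptive multiscale Bellman residual minimization.

Let $Z_t=\int_\Theta\exp(-\sum_{s<t}\ell_s)\,d\alpha$ and $B_t=\int B\,dp_t$. Write $\mathbb E_t$ for expectation given the rounds before $t$. The next lemma, proved in Appendix B, describes a single round.

**Lemma 5** *Each round makes at most $160L$ calls in conditional expectation. Moreover, for every $\alpha\in\Theta$,*
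$$\mathbb E_t\,\ell_t(\alpha)\le2B(\alpha)+2\cdot4^{-L},\qquad\quad \mathbb E_t\log\frac{Z_t}{Z_{t+1}}\ge cB_t-C4^{-L}.$$

The usual volume argument for exponential weights (Blum and Kalai, 1999) would now cost an extra logarithm. We avoid it by comparing $Z_n$ with every intermediate $Z_t$.

**Theorem 6** *The algorithm of Figure 1 makes at most $N$ calls in expectation, and*
$$\mathbb E\,\mathcal B(f_{\bar\alpha})\le C\Big(\mathcal B^*_\Theta+b^2\,\frac{d\log(N/d)}N\Big).$$

**Proof** The expected number of calls is at most $160Ln\le N$. Let $B^*=\min_\Theta B$ and $\epsilon=B^*+4^{-L}$, so that $d\le n\epsilon$.

Let $v(s)$ be the volume of $\{\alpha\in\Theta:B(\alpha)\le B^*+s\}$. Since $B$ is convex, contracting this set toward a minimizer shows that $v(s)\le(s/\epsilon)^dv(\epsilon)$ for $s\ge\epsilon$. By Markov's inequality, the set $\{B\le2B_t\}$ carries at least half of the integral $Z_t$. The integrand is at most one, so
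$$Z_t\le2\,v(\epsilon+2B_t)\le2\,(1+2B_t/\epsilon)^d\,v(\epsilon). \tag{5}$$

On the set defining $v(\epsilon)$ we have $B\le2\epsilon$, and hence $\mathbb E\ell_t(\alpha)\le6\epsilon$ by Lemma 5. Restricting $Z_n$ to this set and applying Jensen's inequality gives
$$\mathbb E\log Z_n\ge\log v(\epsilon)-6n\epsilon. \tag{6}$$

Put $\beta_t=\mathbb EB_t/\epsilon$ and $F_t=n^{-1}\sum_{s=t}^{n-1}\beta_s$. Sum the last inequality of Lemma 5 over rounds $t,\dots,n-1$. Then (5), (6) and concavity of the logarithm yield
$$c\,n\epsilon F_t\le\log2+d\log(1+2\beta_t)+Cn\epsilon .$$
Since $d\le n\epsilon$, there is a universal constant $c_2$ such that $F_t^2\le c_2(1+\beta_t)$ for every $t<n$.

The sequence $F_t$ is nonincreasing. Suppose that $F_{n/2}^2\ge2c_2$. Then for $t<n/2$ we have $\beta_t\ge F_t^2/(2c_2)$, and so
$$\frac1{F_{t+1}}-\frac1{F_t}=\frac{\beta_t}{nF_tF_{t+1}}\ge\frac1{2c_2n}.$$
Summing over $t<n/2$ gives $F_{n/2}\le4c_2$. Thus $F_{n/2}\le C$ in either case.

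By convexity, $\mathbb EB(\bar\alpha)\le2F_{n/2}\,\epsilon\le C\epsilon$. Maximality of $L$ gives $4^{-L}\le Cd\log(N/d)/N$. Multiplying by $b^2$ completes the proof. ■

**Remark 3** Each $\ell_t$ is convex, so the only nontrivial computation is sampling from an explicit log-concave density. When $\Theta$ is, for example, a ball or a box, this can be done to any prescribed total variation accuracy in polynomial time (Lovász and Vempala, 2007). By Markov's inequality, the bound of Theorem 6 also holds with a hard budget of $N$ calls and probability $0.99$, after changing the constants.

### 3.5 Lower Bounds

The next theorem, proved in Appendix C, applies even to algorithms that know $\mu$ and the rewards, may call the model at any state, and may return any element of $\mathcal F$.

**Theorem 7** *Let $d\ge2$ and $\gamma\in(0,1)$. Consider an algorithm that makes at most $N$ calls in expectation and returns $\hat f\in\mathcal F$. There are a finite one-action MDP with $R_{\max}=1$, a distribution $\mu$ and $d$ features such that $\Theta=[0,1]^d$ is $2$-bounded, $\mathcal B^*_\Theta=0$, and with probability at least $1/8$,*
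$$\mathcal B(\hat f)\ge c\,\gamma^2\times\begin{cases}d\log(N/d)/N&\text{for any algorithm,}\\ d\log^2(N/d)/N&\text{if the algorithm is non-adaptive,}\\ \sqrt{d/N}&\text{if its data come from double sampling.}\end{cases}$$

For fixed $\gamma$, the additive terms in Theorems 4(i) and 6 are therefore optimal in both $d$ and $N$. So is the additive term in Theorem 3: if some non-adaptive statistic satisfied (4) with an $\varepsilon^2$ of smaller order, its minimizer would contradict the second bound.

## 4. Multiscale Bellman Residual Minimization for Policy Iteration

Let $\Theta$ be $b$-bounded for every policy, and start from any policy $\pi_0$. At iteration $k=0,\dots,K-1$, use $N$ fresh calls to compute the minimizer $V_k$ of Theorem 4(i) for $\pi_k$. Then let $\pi_{k+1}$ be greedy with respect to $V_k$. As in Maillard et al. (2010), the greedy step is taken to be exact.

Performance is measured under a distribution $\rho$. Let $\Gamma(m)$ be the supremum of $\|d(\rho P_1\cdots P_m)/d\mu\|_\infty$ over all sequences of $m$ policy kernels. The usual concentrability coefficient is $C_{\rho,\mu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}\Gamma(m)$ (Antos et al., 2008).

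**Theorem 8** *With probability at least $1-\delta$,*
$$\|V^*-V^{\pi_K}\|_\rho\le\frac{2\gamma\sqrt{C_{\rho,\mu}}}{(1-\gamma)^2}\Big(\max_{k<K}\min_{\alpha\in\Theta}\|f_\alpha-\mathcal T^{\pi_k}f_\alpha\|_\mu+4b\,\varepsilon(N,\delta/K)\Big)+2\gamma^KV_{\max}.$$

**Proof** Let $e_k=V_k-\mathcal T^{\pi_k}V_k$. Apply Theorem 4(i) conditionally at each iteration and take a union bound. Every $\|e_k\|_\mu$ is then at most the quantity in parentheses.

It remains to propagate these errors, following Munos (2003). Let $P^*$ be the kernel of an optimal policy. Greediness gives
$$V^*-V^{\pi_{k+1}}\le\gamma P^*(V^*-V_k)+\gamma P^{\pi_{k+1}}(V_k-V^{\pi_{k+1}}),$$
as well as $V_k-V^{\pi_{k+1}}\le(I-\gamma P^{\pi_{k+1}})^{-1}e_k$. We also have $V_k-V^{\pi_k}=(I-\gamma P^{\pi_k})^{-1}e_k$. Hence
$$V^*-V^{\pi_{k+1}}\le\gamma P^*(V^*-V^{\pi_k})+\gamma\big[P^*(I-\gamma P^{\pi_k})^{-1}+P^{\pi_{k+1}}(I-\gamma P^{\pi_{k+1}})^{-1}\big]|e_k|.$$
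Unroll this recursion and expand the inverses. The initial error contributes at most $2\gamma^KV_{\max}$. For each $m\ge1$ there are at most $2m$ terms of the form $\gamma^mP_1\cdots P_m|e_k|$. By Jensen's inequality, each has $\rho$-norm at most $\gamma^m\sqrt{\Gamma(m)}\,\|e_k\|_\mu$. Finally, the Cauchy–Schwarz inequality gives $2\sum_mm\gamma^m\sqrt{\Gamma(m)}\le2\gamma\sqrt{C_{\rho,\mu}}/(1-\gamma)^2$. ■

The estimation term is of order $N^{-1/2}\log N$, against $N^{-1/4}$ in Theorem 8 of Maillard et al. (2010). It involves no condition number of the policies visited.

## 5. Conclusion and Comparison with Double Sampling

With a generative model, boundedness alone allows the Bellman residual to be minimized at the regression rate $d/N$, up to exactly one logarithm with adaptive calls and exactly two without. Double sampling cannot improve on $\sqrt{d/N}$ in the same generality.

The gain is largest when the best residual is small. When $\mathcal B^*_\Theta$ is of order $b^2$, Theorem 4 gives an excess residual of order $N^{-1/2}\log N$, which does not improve on the known rate for double sampling. Our lower bounds use ill-conditioned features, so they do not rule out $1/N$ rates with constants that depend on $\kappa$.

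The two algorithms also have different strengths. The minimizer of (3) has a high-probability guarantee with leading constant one, but its objective is not convex. The adaptive algorithm is efficient, but its leading constant is a larger universal number. We do not know whether a single efficient algorithm attains both the optimal rate and leading constant one.

## Appendix A. Proof of Lemma 2

Write $T=T_\lambda$. This is a compact, convex, symmetric set with nonempty interior in the $q$-dimensional space $\mathcal Z$. We denote its volume by $|T|$.

**Step 1: Count the active states for a fixed function.** Define the random seminorms
$$\eta_i(u)=\max_{k\le4}\big|z_{ik}(u)-2^{l(i)}g_u(X_i)\big|.$$
Each of the four averages uses at least $2^8L4^{l(i)}$ successors. For $\|u\|_\infty\le2$, Hoeffding's inequality therefore gives
$$\Pr(\eta_i(u)>s)\le8e^{-32Ls^2}. \tag{7}$$
Introduce
$$A(u)=\sum_i\mathbf 1\{\|z_i(u)\|_\infty>\tfrac12\},\qquad W(u)=\sum_i\eta_i(u)^2\,\mathbf 1\{\eta_i(u)>\tfrac12\}.$$

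A state counted by $A(u)$ has $2^{l(i)}|g_u(X_i)|>1/4$ or $\eta_i(u)>1/4$. For any real $g$, we have $\sum_l4^{-l}\mathbf 1\{4^{-l}<16g^2\}\le22g^2$. There are at most $n/3$ states in total. Hence, for $u\in\tau T$ with $0<\tau\le2$,
$$\mathbb EA(u)\le22\,n\|g_u\|_\mu^2+\tfrac83\,ne^{-2L}\le22\tau^2\lambda+2d. \tag{8}$$
Since $A(u)$ is a sum of independent indicators, $\log\mathbb Ee^{A(u)}\le2\,\mathbb EA(u)\le C\lambda$ on $2T$.

By (7), $\mathbb Ee^{2\eta_i^2}\le2$ and $\Pr(\eta_i>1/2)\le8e^{-8L}$. The Cauchy–Schwarz inequality then gives $\mathbb E[e^{\eta_i^2}\mathbf 1\{\eta_i>1/2\}]\le4e^{-4L}$. Thus $\log\mathbb Ee^{W(u)}\le\frac43ne^{-4L}\le d$ on $2T$.

**Step 2: Make the counts uniform.** We use a perturbation argument in the PAC-Bayesian style of Audibert and Catoni (2011). Let $\Phi$ be either $A$ or $W$. Each summand of $\Phi$ is a nonnegative, nondecreasing function of a seminorm. Therefore $\Phi(u)\le\Phi(u+\zeta)+\Phi(u-\zeta)$ for all $u$ and $\zeta$.

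Average this over $\zeta\in T$ and apply Jensen's inequality. For every $u\in T$,
$$e^{\Phi(u)/2}\le\frac1{|T|}\int_Te^{\Phi(u+\zeta)}d\zeta\le\frac1{|T|}\int_{2T}e^{\Phi(v)}dv.$$
The right side does not depend on $u$, and its expectation is at most $2^q\sup_{v\in2T}\mathbb Ee^{\Phi(v)}$. For $A^*=\sup_TA$ and $W^*=\sup_TW$, it follows that
$$\mathbb EA^*\le C\lambda,\qquad\mathbb EW^*\le Cd,\qquad\Pr\big(W^*>C(d+t)\big)\le e^{-t}. \tag{9}$$

**Step 3: Reduce to bounded summands.** Let $[s]$ denote $s$ clipped to $[-5,5]$, and set
$$h(z)=\big(\chi(z_1)-\chi(z_2/2)\big)[z_3][z_4],\qquad H^\circ(u)=\sum_{i:\,l(i)<L}h(z_i(u)).$$
The function $h$ is bounded by $25$, is $50$-Lipschitz for the supremum norm, and vanishes when $\|z\|_\infty\le1$.

If $w_i(u)\ne0$, then $|z_{i1}|<2$ or $|z_{i2}|<4$, and so $|z_{i3}|,|z_{i4}|\le4+2\eta_i$. When $\eta_i\le1/2$, clipping therefore leaves the $i$-th term of $H$ unchanged, and this term has absolute value at most $25$. When $\eta_i>1/2$, both the term and its change under clipping are at most $100\eta_i^2$ in absolute value. Level $L$ contains $d$ states. Consequently,
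$$|H(u)-H^\circ(u)|\le100\,W^*+25d\qquad\text{for all }u\in T. \tag{10}$$

**Step 4: Bound the covering numbers.** Fix the data, and let $\mathbf h(u)$ be the vector of summands of $H^\circ(u)$. Take $u,\zeta\in T$ and $\tau\in(0,1]$.

If state $i$ is not counted by $A(\tau\zeta)$, then replacing $u$ by $u+\tau^2\zeta$ moves $z_i$ by at most $\tau/2$. This changes $h(z_i)$ by at most $25\tau$. If state $i$ is not counted by $A(u)$ either, both values of $h$ are zero. Hence
$$\|\mathbf h(u+\tau^2\zeta)-\mathbf h(u)\|^2\le625\,\tau^2A^*+2500\,A(\tau\zeta).$$
Let $s(\tau)^2$ be twice the average of the right side over $\zeta\in T$. By (8) and (9),
$$\mathbb E\,s(\tau)^2\le C(\tau^2\lambda+d). \tag{11}$$

By Markov's inequality, for each $u\in T$ the set $\{v\in u+\tau^2T:\|\mathbf h(v)-\mathbf h(u)\|\le s(\tau)\}$ has volume at least $\tau^{2q}|T|/2$. These sets lie in $2T$. They are disjoint for points whose images under $\mathbf h$ are more than $2s(\tau)$ apart. A maximal family of such points therefore gives a $2s(\tau)$-net of $\mathbf h(T)$ with at most $2(2/\tau^2)^q$ elements.

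**Step 5: Chain and concentrate.** Let $k_*$ be the least integer $k\ge0$ with $4^{-k}\lambda\le d$, and put $s_k=s(2^{-k})$. By (11), $\mathbb Es_k^2\le C4^{-k}\lambda$ for $k\le k_*$. In particular, $\mathbb Es_{k_*}^2\le Cd$. The net at scale $\tau=2^{-k}$ has log-cardinality at most $C(k+1)d$.

Let $\sigma$ be a vector of independent random signs. For a finite set $V$, recall that $\mathbb E_\sigma\max_{v\in V}|\langle\sigma,v\rangle|\le\max_{v\in V}\|v\|\sqrt{2\log(2|V|)}$. Chaining through the nets gives
$$\mathbb E_\sigma\sup_{u\in T}|\langle\sigma,\mathbf h(u)\rangle|\le C\sqrt{dA^*}+C\sum_{k=1}^{k_*}(s_k+s_{k-1})\sqrt{(k+1)d}+2s_{k_*}\sqrt{2A^*}.$$
The first term handles the coarsest net, since $\|\mathbf h(u)\|\le25\sqrt{A^*}$. The last term handles the remainder by Cauchy–Schwarz, since the difference of two points of $\mathbf h(T)$ has at most $2A^*$ nonzero coordinates.

By (9) and (11), the expectation of the right side is at most $C\sqrt{\lambda d}$. Symmetrization then gives $\mathbb E\Delta\le C\sqrt{\lambda d}$ for $\Delta=\sup_T|H^\circ-\mathbb EH^\circ|$.

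We now use Talagrand's inequality in the form given by Massart (2000). It applies to the supremum $\Delta$ of the absolute values of a separable family of sums of independent centered variables, with summands bounded by $M$ and with each sum of variance at most $v$. It states that
$$\Delta\le2\,\mathbb E\Delta+C(\sqrt{vt}+Mt)$$
with probability at least $1-e^{-t}$. Here $M=50$ and $v\le625\sup_{u\in T}\mathbb EA(u)\le C\lambda$. Combining this bound with (9), (10) and Lemma 1, and using $d\le\sqrt{\lambda d}$, proves the lemma. ■

## Appendix B. Proof of Lemma 5

Since $|u_\alpha|\le1$, Hoeffding's inequality shows that for fixed $\alpha$, $X$ and $l$, the score of a $j$-batch satisfies
$$\Pr\big(|z(\alpha)-2^lg_\alpha(X)|>1\big)\le2\exp(-2^{j+1}). \tag{12}$$
These probabilities sum to less than $1/2$ over $j\ge1$. For $j=J$, the probability is at most $2e^{-4L}$.

**Step 1: Bound the cost.** Since $2^J\le4L$, a round at level $l$ never makes more than $48L4^l$ calls. If $2^l|g_{\alpha_t}(X)|\notin[2,10]$, passing test $j$ requires the event in (12). The expected number of calls is then at most
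$$4^l\Big(8+\sum_{j\ge1}2^{j+4}e^{-2^{j+1}}\Big)\le9\cdot4^l.$$
At most three levels satisfy $2^l|g_{\alpha_t}(X)|\in[2,10]$. Level $l$ has probability $4^{-l}$, so the expected cost of the round is at most $144L+9L\le160L$.

**Step 2: Bound the mean loss.** We may imagine that the final batch is drawn whether or not the tests are passed, so that $\ell_t(\alpha)\le(|z(\alpha)|-2)_+$. This quantity is always at most $2^l$. Outside the event in (12), it is at most $2^l|g_\alpha(X)|\,\mathbf 1\{2^l|g_\alpha(X)|>1\}$. Therefore
$$\mathbb E_t\ell_t(\alpha)\le\mathbb E\Big[|g_\alpha(X)|\sum_l2^{-l}\mathbf 1\{2^{-l}<|g_\alpha(X)|\}\Big]+2e^{-4L}\le2B(\alpha)+2\cdot4^{-L}.$$

**Step 3: Bound the progress.** We have
$$\log\frac{Z_t}{Z_{t+1}}\ge\int(1-e^{-\ell_t})\,dp_t\ge\tfrac12\,p_t\{\alpha':\ell_t(\alpha')\ge1\}.$$
Condition on $X=x$ and $\alpha_t=\alpha$, and fix $\alpha'$ with $|g_{\alpha'}(x)|\ge|g_\alpha(x)|$.

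If $|g_\alpha(x)|\ge4\cdot2^{-L}$, some level $l\le L$ satisfies $2^l|g_\alpha(x)|\in[4,8)$. This level is chosen with probability $4^{-l}\ge g_\alpha(x)^2/64$. By (12), all tests are then passed with probability at least $1/2$. Independently, the final score satisfies $|z(\alpha')|\ge3$ with probability at least $1/2$. Whatever the size of $g_\alpha(x)$, it follows that
$$\Pr\big(\ell_t(\alpha')\ge1\big)\ge\big(g_\alpha(x)^2-16\cdot4^{-L}\big)/256 .$$
Now integrate over $x\sim\mu$ and over independent $\alpha,\alpha'\sim p_t$. By the symmetry between $\alpha$ and $\alpha'$,
$$\mathbb E_t\log\frac{Z_t}{Z_{t+1}}\ge c\int\mathbb E_{\alpha,\alpha'}\min\{g_\alpha(x)^2,g_{\alpha'}(x)^2\}\,\mu(dx)-C4^{-L}.$$

The density $p_t$ is log-concave and $g_\alpha(x)$ is affine in $\alpha$. Any affine function $g$ of a log-concave random vector satisfies $\mathbb Eg^4\le C(\mathbb Eg^2)^2$ (Borell, 1974). By the Paley–Zygmund inequality, $g^2\ge\frac12\mathbb Eg^2$ with probability at least $c$. The expected minimum above is therefore at least $c\,\mathbb E_\alpha g_\alpha(x)^2$, whose integral over $x$ is $cB_t$. ■

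## Appendix C. Proof of Theorem 7

**Step 1: Construct the instances.** Let $S$ be a large integer. The states are:

- an anchor $x_0$ and an absorbing sink;
- states $x_{k,s}$, for $1\le k\le d-1$ and $1\le s\le S$;
- states $y_{k,\sigma}$, for $1\le k\le d-1$ and $\sigma=(\sigma_0,\sigma_1)\in\{\pm1\}^2$.

The distribution $\mu$ puts mass $1/2$ on $x_0$ and spreads the rest uniformly over the $x_{k,s}$. The reward is $1$ at $x_0$ and $0$ elsewhere. For $\alpha=(\alpha_0,\dots,\alpha_{d-1})$, set
$$f_\alpha(x_0)=\alpha_0,\qquad f_\alpha(y_{k,\sigma})=\alpha_k\sigma_0+(\alpha_k-\alpha_0)\sigma_1,$$
and $f_\alpha=0$ at all other states.

The anchor and the states $y_{k,\sigma}$ lead to the sink. The other transitions depend on unknown bits $\omega_k\in\{0,1\}$ and biases $a_{k,s}\in(-1,1)$. From $x_{k,s}$ the chain moves to $y_{k,\sigma}$, where the two signs are independent, the *informative* sign $\sigma_{\omega_k}$ has mean $a_{k,s}$, and the other sign has mean zero. Then
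$$\mathcal B(f_\alpha)=\frac{(\alpha_0-1)^2}2+\frac{\gamma^2}{2(d-1)}\sum_k(\alpha_k-\omega_k\alpha_0)^2\,\frac1S\sum_sa_{k,s}^2. \tag{13}$$
This vanishes at $\alpha=(1,\omega)$, and $[0,1]^d$ is $2$-bounded.

**Step 2: Choose a prior.** Let $M=\lceil8N/(d-1)\rceil$, which is of order $N/d$. In the three cases of the theorem take, respectively,
$$\epsilon=c_0\frac{\log M}M,\qquad\epsilon=c_0\frac{\log^2M}M,\qquad\epsilon=\frac{c_0}{\sqrt M},$$
where $c_0$ is a small universal constant. The blocks $k$ are drawn independently, with $\omega_k$ uniform.

In the first two cases, put $J=\lfloor\frac14\log_2(1/\epsilon)\rfloor$ and $p_j=4^j\epsilon$ for $1\le j\le J$. For small $c_0$ we have $\epsilon\le M^{-1/2}/16$, and hence
$$J\ge\max\{1,\tfrac18\log_2M\},\qquad p_j\le4^{-J}\le\tfrac14,\qquad\sum_jp_j\le\tfrac43\,4^{-J}. \tag{14}$$
Each block draws a scale $j$ uniformly from $\{1,\dots,J\}$. Given $j$, its biases are i.i.d., equal to $\pm2^{-j}$ with probability $p_j/2$ each and to $0$ otherwise. In the third case there is a single scale, and the biases are i.i.d. uniform on $\{\pm\sqrt\epsilon\}$.

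At every scale, $\mathbb Ea_{k,s}^2=\epsilon$. For large $S$, with probability at least $0.99$, all blocks satisfy $S^{-1}\sum_sa_{k,s}^2\ge\epsilon/2$.

**Step 3: Reduce to testing one block.** From the output $\hat f=f_\alpha$, form the guesses $\hat\omega_k=\mathbf 1\{\alpha_k>\alpha_0/2\}$. Let $F$ be the fraction of wrong guesses. If $\alpha_0<1/2$, then $\mathcal B(\hat f)\ge1/8$. Otherwise each wrong guess has $|\alpha_k-\omega_k\alpha_0|\ge1/4$. On the event of Step 2, (13) gives $\mathcal B(\hat f)\ge\gamma^2\epsilon F/64$ in both cases.

It suffices to prove $\mathbb EF\ge1/4$. Indeed, this implies $\Pr(F\ge1/8)\ge1/7$. Then $\mathcal B(\hat f)\ge\gamma^2\epsilon/512$ with probability at least $1/7-1/100>1/8$ under the prior, and hence for some instance.

Let $N_k$ be the number of calls at the states $x_{k,\cdot}$. By Markov's inequality, the average over $k$ of $\Pr(N_k>M)$ is at most $1/8$. Fix $k$, and stop the algorithm just before its $(M+1)$-th such call, making an arbitrary guess if this happens.

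Let $Q_{\omega,j}$ be the law of the stopped transcript when block $k$ has bit $\omega$ and scale $j$. Let $Q$ be its law when all biases of block $k$ are zero. The other blocks follow the prior in both cases, and $Q$ does not depend on $\omega$. We will show that, for each $\omega$,
$$\text{the average over }j\text{ of }\ \mathrm{TV}(Q,Q_{\omega,j})\ \text{ is at most }1/8. \tag{15}$$
The stopped guess is then wrong with probability at least $3/8$, which gives $\mathbb EF\ge3/8-1/8=1/4$.

Let $m_s$ be the number of calls at $x_{k,s}$ in the stopped run, so that $\sum_sm_s\le M$. The likelihood ratio is $dQ_{\omega,j}/dQ=\prod_s\Lambda_s$, where $\Lambda_s=\mathbb E_a\prod(1+a\sigma)$. The inner product runs over the informative signs $\sigma$ observed at $x_{k,s}$, and $a$ has the bias distribution of scale $j$.

**Step 4: Treat adaptive algorithms.** We have
$$\Lambda_s=1-p_j+\tfrac12p_j(\Lambda_s^++\Lambda_s^-),\qquad\Lambda_s^\pm=\prod(1\pm2^{-j}\sigma).$$
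Let $G_s$ be the running sum of the informative signs at $x_{k,s}$, and let $G_s^*$ be the maximum of $|G_s|$ over the run. Up to and including the first time that $|G_s|=2^j$, we have $\Lambda_s^\pm\le\exp(2^{-j}|G_s|)\le e$.

Before that time, a new sign multiplies $\Lambda_s$ by $1+\beta\sigma$, where
$$|\beta|=\frac{p_j2^{-j}\,|\Lambda_s^+-\Lambda_s^-|}{2\Lambda_s}\le2p_j2^{-j}\le\frac14.$$
Under $Q$ the sign is fair. The conditional mean increase of $-\log\Lambda_s$ is thus $-\frac12\log(1-\beta^2)\le\beta^2\le4\epsilon p_j$.

At that time $\Lambda_s\le1+2p_j$, while $\Lambda_s\ge1-p_j$ always. The entire later increase of $-\log\Lambda_s$ is therefore at most $\log\frac{1+2p_j}{1-p_j}\le4p_j$. Hence
$$\mathrm{KL}(Q\|Q_{\omega,j})\le4\epsilon p_jM+4p_j\sum_sQ(G_s^*\ge2^j).$$

Now $\sum_jp_j\mathbf 1\{2^j\le G_s^*\}\le\frac43\epsilon(G_s^*)^2$. Under $Q$, the process $G_s$ is a martingale with quadratic variation $m_s$, so Doob's inequality gives $\mathbb E_Q(G_s^*)^2\le4\,\mathbb E_Qm_s$. Using (14),
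$$\frac1J\sum_j\mathrm{KL}(Q\|Q_{\omega,j})\le\frac{23\,\epsilon M}J\le Cc_0 .$$
For small $c_0$, Pinsker's and Jensen's inequalities give (15).

**Step 5: Treat non-adaptive algorithms.** Condition on the list of calls. The counts $m_s$ are then fixed, and both laws are products over $s$. The squared Hellinger distance $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ is subadditive over products. It also satisfies $\mathrm{TV}^2\le\mathsf H^2\le\min\{2\,\mathrm{TV},\chi^2\}$.

Fix $s$ and put $y_j=m_s4^{-j}$, so that $p_jy_j=\epsilon m_s$. At this state, the total variation distance is at most $p_j$. With independent biases $a,a'$, the chi-square divergence is
$$\mathbb E(1+aa')^{m_s}-1\le p_j^2(\cosh y_j-1)\le p_j^2\,y_je^{y_j}.$$
Use the first bound when $y_j\ge J$ and the second when $y_j<J$. By (14), the contribution of state $s$ to $\sum_j\mathsf H^2$ is at most
$$2\epsilon m_s\sum_{j:\,y_j\ge J}\frac1{y_j}+\epsilon m_se^J\sum_jp_j\le\epsilon m_s\Big(\frac8{3J}+\frac43\Big(\frac e4\Big)^J\Big)\le\frac{C\epsilon m_s}J.$$
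Summing over $s$, the average of $\mathsf H^2$ over $j$ is at most $C\epsilon M/J^2\le Cc_0$. This gives (15) for small $c_0$.

**Step 6: Treat double sampling.** For large $S$, with probability at least $0.99$, no state $x_{k,s}$ is drawn twice from $\mu$. Condition on such a draw, so that every $m_s\le2$. Each visited state then has chi-square divergence $\mathbb E(1+aa')^{m_s}-1\le\epsilon^2$. Hence $\mathsf H^2\le M\epsilon^2=c_0^2$. The total variation distance is at most $c_0+0.01$, which gives (15) and completes the proof. ■
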